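# Tight Sample Complexity Bounds for Noisy Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sigmoid recurrent networks whose units are perturbed by Gaussian noise of standard deviation $\sigma$ and which predict by their expected output. With $w$ weights and sequences of length $T$, the known upper bound on their sample complexity is of order $w\log(T/\sigma)$, and it has been open whether either logarithm is needed. We show that both are, until the complexity saturates at a level set by the number $q$ of state units. The worst case has order
$$w\cdot\min\{\log(T/\sigma),\; q\,\sigma^{-2q/(q+2)}\}$$
when this minimum lies between $\log w$ and a small power of $w$. For unbounded weights, our bounds match up to constants if the first term is the smaller or if $q\ge\log(1/\sigma)$. In the remaining range they match up to a fractional power of $\log(1/\sigma)$, for weights of at most exponential size.

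## 1 Introduction

A recurrent network applies the same weights at every step, yet its capacity can grow with the number of steps. Sigmoid networks with $w$ weights can shatter $\Omega(wT)$ sequences of length $T$ (Koiran & Sontag, 1998), because a real weight can store many bits and the network can extract one at each step. Such constructions need exact arithmetic, so it is natural to ask how much of this capacity survives noise.

Pour & Ashtiani (2023) showed that little of it does. If $N(0,\sigma^2)$ noise is added to every unit, then about $w\log(T/\sigma)$ examples suffice, however large the weights are. Their lower bound concerns only noiseless networks. This leaves the complexity of the noisy class undetermined. The factor $\log T$ comes from adding up rounding errors over time, and could be an artefact of that argument. It must also fail to be tight eventually, since a noisy network forgets its distant past.

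We resolve the question by counting how many bits of a weight can be read through the noise. A noisy threshold unit is a coin whose bias is set by its weights, and a recurrent network can toss this coin many times. The number of digits of the bias that it can recover is limited first by time, and then by how much its state can reliably remember.

**Setting.** We follow the model of Pour & Ashtiani (2023). Let $\phi(z)=(1+e^{-z})^{-1}-\frac12$, $I=[-\frac12,\frac12]$ and $\sigma\in(0,1]$. An architecture with $q\ge1$ state units and at most $w$ weights has widths $p_0=q+p,\ p_1,\dots,\ p_L=q+1$, with $\sum_\ell p_{\ell-1}p_\ell\le w$. Given weights $\theta=(W_1,\dots,W_L)$ and inputs $U=(u_1,\dots,u_T)\in(I^p)^T$, the network starts from $x_0=0$ and computes
$$a_{t,0}=(x_{t-1},u_t),\qquad z_{t,\ell}=a_{t,\ell}+\sigma g_{t,\ell},\qquad a_{t,\ell+1}=\phi(W_{\ell+1}z_{t,\ell})\qquad(0\le\ell<L).$$
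The $g_{t,\ell}$ are independent standard Gaussian vectors, and $a_{t,L}=(x_t,y_t)$ consists of the new state and an output. The predictor is $f_\theta(U)=\mathbb E\,y_T$. We write $\mathcal F$ for the class of these predictors, and $\mathcal F_B$ for the subclass with $\|\theta\|_\infty\le B$.

Labels are $\pm1$, and the loss is the ramp loss with a fixed margin $\gamma\le\frac14$. The sample complexity $m(\epsilon,\delta)$ is the number of examples needed to attain excess risk $\epsilon$ with probability $1-\delta$ under every distribution. We write $\mathcal N(\cdot,\epsilon)$ for covering numbers in the supremum norm. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Overview of our contributions.** Define
$$H:=q\,\sigma^{-2q/(q+2)},\qquad \Lambda:=\min\{\log(2T/\sigma),\,H\}.$$
We show that a weight is worth about $\Lambda$ bits, so that the worst-case sample complexity has the form
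$$\frac{w\Lambda+\log(1/\delta)}{\epsilon^2}.$$
Our lower bound shows that the logarithms in $T$ and $1/\sigma$ are necessary, the latter already for feed-forward networks. Our upper bounds include ones that do not depend on $T$. For a single state unit, the limiting number of bits per weight is about $\sigma^{-2/3}$, whereas a mixing argument gives only $\sigma^{-2}$. This improvement comes from a new inequality for the total variation of a martingale. We also find that the worst case over all lengths and architectures is $w^{3/2}/\sigma^2$, up to logarithms.

**Outline.** Section 2 recalls the earlier work that we use. Section 3 gives the lower bound and Section 4 the upper bounds. Section 5 combines them, and Section 6 discusses what remains open. Proofs are in Appendix A.

## 2 Background and Related Work

**Noisy Networks.** Pour & Ashtiani (2022) bounded the capacity of noisy compositions by covering them in total variation distance, and Pour & Ashtiani (2023) extended the method to recurrent networks. We use their observation that noise makes very large weights unnecessary. Earlier, Maass & Orponen (1998) gave a finite, length-independent bound on the VC dimension of noisy systems that are reliable on every input. Maass & Sontag (1999) used Doeblin's condition to show that Gaussian noise erases old inputs, and we use the same argument.

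**Noisy Signs.** For a non-zero row $W$ and the standard normal distribution function $\Phi$,
$$\mathbb P\{W\cdot(a+\sigma g)>0\}=\Phi\!\left(\frac{W\cdot a}{\sigma\|W\|_2}\right).\tag{1}$$
With the noise placed on the weights, this identity lets Germain et al. (2009) and Biggs & Guedj (2022) express error-function units as averages of random signs. We use it to turn a weight into a coin with an exactly known bias. For computations that must be reliable, we use repetition in the manner of von Neumann (1956).

**The Coin Problem.** Cover (1969) showed that a small memory can test the bias of a coin if its update rule varies with time. Evaluating the amplifying formulas of Valiant (1984) distinguishes biases at distance $\eta$ with $O(\log(1/\eta))$ states and polynomially many tosses (see Braverman et al., 2021). Our Lemma A.2 is a version of this construction. Conversely, Brody & Verbin (2010) and Steinberger (2013) show that a fixed number $S$ of states and $T$ tosses resolve only differences of size $(\log T)^{-O(S)}$. Theorem 4.3 is a counterpart for processes that are only approximately finite-valued. Its proof uses a potential function, as does the analysis of regular branching programs by Braverman et al. (2010).

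**Other Approaches.** Norm-based bounds, such as those of Chen et al. (2020), depend mildly on $T$ when the recurrence is contractive. We make no such assumption. Lower bounds for noiseless networks use Cantor encodings and bit extraction (Siegelmann & Sontag, 1995; Bartlett et al., 1998), which we adapt to obtain the term $\log(1/\sigma)$. We know of no earlier lower bound for the noisy class that grows with $T$.

## 3 Lower Bound

A class *shatters $U_1,\dots,U_D$ with margin $\frac14$* if, for every $\lambda\in\{\pm1\}^D$, it contains an $f$ with $\lambda_if(U_i)\ge\frac14$ for all $i$.

**Theorem 3.1.** *There are constants $c,C$ with the following property. Suppose that $w\ge C$, $q\le\sqrt w$ and $\Lambda\ge C\log\log w$, and that either*

*(a) $\Lambda\le w^c$, or*

*(b) $T\ge1/\sigma$, $\ q\ge C\log\Lambda$ and $w\ge q^2\log^C(w\Lambda)$.*

*Then there is an architecture with $q$ state units and at most $w$ weights for which $\mathcal F_B$, with $B=(we^\Lambda)^C$, shatters at least $cw\Lambda$ sequences of length $T$ with margin $\frac14$.*

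The exponent in $H$ has a simple explanation. To read $h$ bits of a bias, our network runs a machine with about $h$ states for $e^{O(h)}$ steps, taking its instructions from the input. To survive for that long, the states must be about $\sigma\sqrt h$ apart. The cube $I^q$ holds roughly $(\sqrt q/(\sigma\sqrt h))^q$ such points, and equating this number with $h$ gives $h\asymp H$.

## 4 Upper Bounds

The bounds in this section hold for every architecture and every $\epsilon\in(0,\frac12]$.

### 4.1 Unbounded Weights

**Theorem 4.1.** *With $q_*=\min\{q,\sqrt w\}$,*
$$\log\mathcal N(\mathcal F,\epsilon)\le Cw\left(\min\left\{\log\frac{2T}{\sigma},\ \frac{q_*}{\sigma^2}\right\}+\log\frac w\epsilon\right).$$

**Differences to Pour & Ashtiani (2023).** The first term of the minimum recovers their bound. The second follows by combining it with forgetting. When $q\ge\log(1/\sigma)$ we have $H\ge e^{-4}q/\sigma^2$, so Theorem 3.1 shows that this simple combination is sharp.

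### 4.2 Narrow States

For small $q$, the mixing time overstates the capacity. A network can hold one bit for about $e^{cq/\sigma^2}$ steps, but over that time it cannot keep enough states apart to read its weights accurately.

**Theorem 4.2.** *For every $T$ and every $B\ge1$,*
$$\log\mathcal N(\mathcal F_B,\epsilon)\le Cw\left(H\,\big(\log\tfrac e\sigma\big)^{2/(q+2)}+\log\frac{wB}\epsilon\right).$$

Weights as large as $e^{O(H)}$ affect only the constant.

### 4.3 General Form

The sensitivity of $f_\theta$ to its weights is controlled by the total variation of the martingale of conditional expectations of $y_T$. For a general bounded martingale, this variation can be of order $\sqrt T$. Ours has extra structure: nearby states are sometimes confused, so they can have different values only if the martingale moves quickly. Theorem 4.2 follows from the next result, which does not involve networks.

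**Theorem 4.3.** *Let $M_0,\dots,M_T$ be a martingale with values in $I$, and let $d_t=\mathbb E|M_{t+1}-M_t|$. Let $A\ge1$. Suppose that for each $t<T$ there is a non-empty deterministic set $Y_t\subset I$ of at most $S$ points with*
$$\mathbb E\operatorname{dist}(M_t,Y_t)\le A\,d_t.$$
*Then*
$$\sum_{t<T}d_t\le A^2\,(CS\log 2T)^{CS}.$$

## 5 Sample Complexity

Here $\epsilon,\delta\in(0,\frac1{64})$, and implied constants may depend on $\gamma$.

**Corollary 5.1.** *Fix $a>0$. Let $w$ be sufficiently large, $q\le\sqrt w$ and $a\log w\le\Lambda\le w^c$. Suppose that $\log(2T/\sigma)\le H$ or $q\ge\log(1/\sigma)$. Then the largest sample complexity of $\mathcal F$, over architectures with $q$ state units and at most $w$ weights, is*
$$\Theta_a\!\left(\frac{w\Lambda+\log(1/\delta)}{\epsilon^2}\right).$$
*If neither condition holds, the same formula holds for $\mathcal F_B$, with $B$ as in Theorem 3.1, up to a factor $(\log(e/\sigma))^{2/(q+2)}$.*

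**Corollary 5.2.** *Let $w\ge\max\{C,\log^C(w/\sigma)\}$. Up to a factor $\log^{O(1)}(w/\sigma)$, the largest sample complexity of $\mathcal F$, over all lengths and all architectures with at most $w$ weights, is*
$$\frac{w^{3/2}\sigma^{-2}+\log(1/\delta)}{\epsilon^2}.$$

## 6 Discussion

**Short Sequences.** The upper bounds contain an additive term $w\log w$. It is absorbed when $\Lambda\gtrsim\log w$. We do not know whether it is needed for short sequences at a constant noise level.

**Narrow States and Large Weights.** When $q<\log(1/\sigma)$ and $\log(2T/\sigma)>H$, two gaps remain. For exponentially bounded weights we lose $(\log(e/\sigma))^{2/(q+2)}$, which is a constant once $q\gtrsim\log\log(e/\sigma)$. For unrestricted weights, our results place the number of bits per weight between $H$ and $q/\sigma^2$.

**Architectures.** The upper bounds apply to all architectures, while the lower bound uses a specially built multi-layer transition network. Particular families, such as single-layer recurrences with scalar inputs, may have smaller complexity.

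**Summary.** The logarithmic dependence of noisy recurrent networks on sequence length and noise level cannot be removed in general. The growth with length stops when the state can no longer hold what is needed to read more digits of a weight, and we have located this point in terms of $q$ and $\sigma$.

## A Proofs

We repeatedly use the fact that $N(a,\sigma^2\mathrm{Id})$ and $N(a',\sigma^2\mathrm{Id})$ can be coupled to agree with probability at least
$$\max\left\{1-\frac{\|a-a'\|_2}{\sigma},\ \ \frac12\exp\!\Big(-\frac{\|a-a'\|_2^2}{4\sigma^2}\Big)\right\}.\tag{2}$$
The first bound follows from Pinsker's inequality. The second is half the squared Hellinger affinity.

### A.1 The Lower Bound

It is convenient to allow *sign units*, which output $\frac12\operatorname{sign}(W\cdot z)$ for a non-zero row $W$.

**Lemma A.1.** *Fix $R>0$. Replace every sign unit, and any collection of sigmoid units whose rows have Euclidean norm above $R$, by sigmoid units with those rows rescaled to norm $R$. In a run of $T$ steps from any initial state, the expected output changes by at most $wT/(\sigma^2R)$.*

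*Proof.* Make the replacement for one unit and one time step at a time, in at most $wT$ stages. Given the activations feeding the unit, its rescaled pre-activation $Z$ is Gaussian with standard deviation $\sigma R$. Its old and new values differ by at most $e^{-|Z|}$, and
$$\mathbb Ee^{-|Z|}\le\frac{2}{\sqrt{2\pi}\,\sigma R}\le\frac1{\sigma R}.$$
If the unit is $y_T$, this bounds the change. Otherwise the rest of the run sees the value only after fresh noise is added. By (2), the two runs can then be coupled to agree except with probability $1/(\sigma^2R)$. ∎

A *program* on a finite set of states is a sequence of instructions $(\alpha,\alpha_+,\alpha_-)$. If the current state is $\alpha$, the instruction moves it to $\alpha_+$ or $\alpha_-$ according to a fresh coin, which shows $+$ with probability $\pi$. Any other state is unchanged.

**Lemma A.2.** *Let $\frac14\le\pi_1<\dots<\pi_N\le\frac34$ have consecutive gaps at least $\eta\in(0,\frac12]$, and let $\lambda_1,\dots,\lambda_N\in\{+,-\}$. There is a program with at most $C\log(1/\eta)$ states, two of them named $+$ and $-$, and at most $\eta^{-C}$ instructions, with the following property. If $\pi=\pi_n$, it goes from its start state to $\lambda_n$ with probability at least $0.99$.*

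*Proof.* Let $F$ be a composition of $D$ maps, each either $x\mapsto x^2$ or $x\mapsto1-(1-x)^2$. We first build a subroutine $P_D(\alpha,\alpha_+,\alpha_-)$, for three distinct states, with $2^D$ instructions and $D$ further states $\omega_1,\dots,\omega_D$. It moves $\alpha$ to $\alpha_+$ with probability $F(\pi)$ and otherwise to $\alpha_-$. It fixes every state other than $\alpha,\omega_1,\dots,\omega_D$. For $D=0$ it is a single instruction. Inductively:

- if the last map is $x^2$, run $P_{D-1}(\alpha,\omega_D,\alpha_-)$ and then $P_{D-1}(\omega_D,\alpha_+,\alpha_-)$;
- otherwise, run $P_{D-1}(\alpha,\alpha_+,\omega_D)$ and then $P_{D-1}(\omega_D,\alpha_+,\alpha_-)$.

Now fix $n<N$ and start from $(a,b)=(\pi_n,\pi_{n+1})$. Repeatedly apply to both numbers the first map if $a\ge\frac12$, and the second otherwise. This keeps $a$ in $[\frac14,\frac34]$.

In logit coordinates, the two maps have derivatives $2/(1+x)$ and $2/(2-x)$. These are always at least $1$, and are at least $1+c$ when $|\operatorname{logit}x|\le1+\log3$. Hence the gap $G=\operatorname{logit}b-\operatorname{logit}a$, initially at least $\eta$, increases by at least $c\min\{G,1\}$ at each step.

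Let $j$ be least with $(3/4)^{2^j}\le\eta/100$. After $O(\log(1/\eta))$ steps we have $1-b\le2^{-j}\eta/100$. Squaring $j$ more times gives an increasing map $F_n$ with
$$F_n(\pi_n)\le\eta/100,\qquad F_n(\pi_{n+1})\ge1-\eta/100.$$

Run the subroutines for $F_1,\dots,F_{N-1}$ in order, the $n$th with arguments $(\alpha_n,\alpha_{n+1},\lambda_n)$. The $\alpha_n$ alternate between two states, and the $\omega_i$ are shared. Finally move $\alpha_N$ to $\lambda_N$. Since $N\le1/\eta$, the error probability is at most $0.01$. ∎

*Proof of Theorem 3.1.* Put $h=\lfloor c_0\Lambda\rfloor$. We choose the small constant $c_0$ first and the constants of the theorem afterwards, so that $w$ and $\Lambda$ are as large as needed. Note that $\Lambda\ge\log(1/\sigma)$, because $H\ge\sigma^{-2/3}\ge\log(1/\sigma)$.

Bits take the values $\pm\frac12$. We build a network with sign units that has $\Omega(w)$ addresses, each storing $h$ arbitrary bits. For every address and bit position we give an input sequence, independent of the stored bits, on which $y_T$ equals that bit with probability at least $0.95$. This will use only the last $T'\le e^\Lambda$ steps, and will hold whatever the state before them. Lemma A.1 with $R=100we^\Lambda/\sigma^2$ then removes the sign units and leaves a margin of at least $0.44$. All resulting weights are at most $(we^\Lambda)^C$.

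**Wires.** A *wire* is a group of $r$ units with identical rows, or of $r$ equal input coordinates. Its units have the same value. The next layer uses only the average of their noisy values, which we call its *reading*. The error of a reading is $N(0,\sigma^2/r)$.

One wire in each layer carries the constant $\frac12$ and supplies all offsets. If reading errors are below $\frac18$, a wire of sign units can compute a two-input AND or OR, a negation or a copy. A Boolean circuit of size $s$ therefore takes $O(s)$ layers of $O(s)$ wires, and $O(r^2s^3)$ weights. Wires needed later are copied forward.

Let $s\ge\log_2w$ bound the size of each circuit below and the number of wires in a layer. Let $k=2^b$ be the least power of two with $k\ge rs^2$. In every case we will have $r,s\le(\Lambda\log w)^{O(1)}$. The hypotheses then give
$$k\le2^h,\qquad k\le c_1\sqrt w,\tag{3}$$
where $c_1$ is as small a constant as we wish. The first inequality uses $\Lambda\ge C\log\log w$. The second follows from (a), and we check it under (b) at the end.

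**Banks.** The transition network contains a series of *banks*, one after another. An address $(\beta,i,j)$ consists of a bank number and two $b$-bit strings, and is written on input wires. For fixed $i'$, the Hamming distance $d(i,i')$ is a linear form in these wires, with $b$ coefficients $\pm1$ and coefficient $b$ on the constant wire.

The first layer of a bank has $k$ single sign units
$$e_{i'}=\tfrac12\operatorname{sign}\big(\tfrac12-d(i,i')\big),$$
which are correct if reading errors are below $1/(4b+2)$. It also has a *spare* sigmoid unit with zero row, whose value is $0$.

The second layer has $k$ single *data units*. Unit $j'$ has pre-activation
$$\sum_{i'}\theta_{i'j'}\big(e_{i'}+\tfrac12\big)+\mu\,d(j,j'),\tag{4}$$
evaluated on the noisy values. Without noise this equals $\theta_{ij'}+\mu\,d(j,j')$. The numbers $\theta_{i'j'}$ hold the stored bits, and $\mu$ will be large enough to drive every data unit except $j$ to $\frac12$. Hence the linear form
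$$Z=(\text{sum of the noisy data units})-(k-1)(\text{reading of the constant wire})\tag{5}$$
is a noisy version of data unit $j$. The bank computes a bit from $Z$. A circuit copies this bit to a running wire if the bank's number is $\beta$, and otherwise leaves that wire unchanged.

A bank costs $O(k^2)$ weights. The rest of the network will cost $O(k^2+qk)$, which is at most $w/2$ by (3). There is therefore room for $\Omega(w/k^2)$ banks, and so for $\Omega(w)$ addresses.

**Case 1: $T<1/\sigma$.** Here $\sigma^2\le2e^{-\Lambda}$. Take $r=1$ and $T'=1$, and ignore the state. Put $\zeta=e^{-\Lambda/3}$. Every noise term in the last step is at most $\zeta$ in absolute value, except with probability $2w\exp(-e^{\Lambda/3}/4)\le0.01$. We work on this event.

Store bits $\lambda_1,\dots,\lambda_h$ at an address by setting $\theta_{ij}=\phi^{-1}(v_1)$, where
$$v_n=\sum_{\nu=n}^h\lambda_\nu4^{n-1-\nu}.$$
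Then $\frac1{12}\le|v_n|\le\frac16$, the sign of $v_n$ is that of $\lambda_n$, and $v_{n+1}=4v_n-\lambda_n$. Also $|\theta_{ij}|\le1$.

Let the data units be sigmoids, with $\mu=\Lambda$. The error in (4) is at most $2(k+\Lambda b)\zeta\le1$. So the data units other than $j$ are within $e^{2-\Lambda}$ of $\frac12$, and $Z_1:=Z$ satisfies $|Z_1-v_1|\le Ck\Lambda\zeta$.

Given a linear form $Z_n$, place the two units $\frac12\operatorname{sign}Z_n$ and $\phi(\zeta^{1/3}Z_n)$ in the next layer. Let $Z_{n+1}$ be $16\zeta^{-1/3}$ times the noisy value of the second, minus the noisy value of the first. If $|Z_n-v_n|<\frac1{12}$, the first unit equals $\lambda_n$. Since $|\phi(z)-z/4|\le|z|^3/48$, we then have
$$|Z_{n+1}-v_{n+1}|\le4|Z_n-v_n|+18\zeta^{2/3}.$$
By induction all these errors are at most $C4^hk\Lambda\zeta^{2/3}$, which is below $\frac1{12}$ for small $c_0$. All $h$ bits are thus recovered. A circuit selects the position named in the input, and $y_T$ copies the running wire.

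**Case 2: $T\ge1/\sigma$.** Here $T\ge e^{\Lambda/2}/2$. Put
$$\zeta=\frac1{100s},\qquad r=\left\lceil2\sigma^2\zeta^{-2}\log(1000\,we^\Lambda)\right\rceil.$$

*The coin.* Encode the $h$ bits at an address as $v\in\{0,2^{-h},\dots,1-2^{-h}\}$, and set $\theta_{ij}=\sigma v/k$. Let the data units be sign units, with $\mu=\sqrt r$. The row defining (4) has squared norm at most $1+b+(1+b)^2\le9b^2$. Add a weight on the spare unit to make its norm exactly $3b$. The bank's bit is $\frac12\operatorname{sign}Z$, computed on a wire.

Suppose that the address wires, constant wires and units $e_{i'}$ have their intended values. By (1), data unit $j$ is positive with probability $\Phi(v/(3bk))$. Each other data unit is negative with probability at most $\exp(-r/(18b^2\sigma^2))$. If those other units are positive, then $Z$ equals data unit $j$ plus fresh centred Gaussian noise, of variance $\sigma^2(k+(k-1)^2/r)\le k^2$.

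Define the *ideal coin* at time $t$ as the bit of the addressed bank, computed from the actual noise but with all the units just mentioned, other than data unit $j$, held at their intended values. The ideal coins are independent over time, and each is positive with probability
$$\pi(v)=\tfrac12+\kappa\left(\Phi\Big(\frac v{3bk}\Big)-\tfrac12\right).$$
Here $\kappa\in[c/k,1]$ does not depend on the stored bits. The possible values of $\pi(v)$ lie in $[\frac12,\frac34]$, and by (3) they are at least $ck^{-3}2^{-h}\ge c2^{-4h}$ apart.

*The program.* For each bit position, Lemma A.2 gives a program that recovers that bit of $v$ from the ideal coins. Round its number $S$ of states up to a power of two. Prepend $S$ instructions that send every state to the start state. The result has $S\le Ch$ states and length $T'\le2^{Ch}$. For small $c_0$ we have $S\le\Lambda$ and $T'\le\min\{T,e^\Lambda\}$.

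The last $T'$ input symbols carry these instructions, together with the address. At each step the network decodes a program state from its noisy state, obtains a coin from the banks, executes the instruction, and encodes the new program state. The execution takes a circuit of size $O(\log S)$. The output is $\frac12$ if the new program state is $+$, and $-\frac12$ otherwise. The decoder always returns some program state, so the prepended instructions handle any initial condition.

*Encoding under (a).* A Euclidean ball of radius $\Delta$ in $\mathbb R^q$ has volume at most $(\Delta\sqrt{2\pi e/q})^q$. A greedy choice therefore gives points $\xi_1,\dots,\xi_S\in[-\frac14,\frac14]^q$ at mutual distance at least
$$\Delta=\sqrt q\,S^{-1/q}/9.$$
Since $S\le H$ and $q^{2/q}\le3$,
$$\frac{\Delta^2}{\sigma^2}\ge\frac{q}{81\sigma^2H^{2/q}}\ge\frac H{243}\ge\frac\Lambda{243}.\tag{6}$$

Take $s\ge S^2$, polynomial in $S$ and $\log w$, and suppose that reading errors are at most $\zeta$.

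To encode, compute wires $o_1,\dots,o_S$, with $o_\alpha$ positive exactly when the program state is $\alpha$. Set
$$x_t=\phi\Big(\sum_\alpha\big(o_\alpha+\tfrac12\big)\phi^{-1}(\xi_\alpha)\Big),$$
evaluated on the readings. Each coordinate has error at most $S\zeta$, so $x_t$ is within $\Delta/8$ of the intended point.

To decode, use one wire for each pair of points, testing on which side of their bisector the noisy state lies. A circuit returns the state that wins all its tests, or a default if none does. For a test with unit normal, the error in the offset is at most $\zeta\sqrt q/2\le\Delta/8$. Decoding is therefore correct if the state noise has component at most $\Delta/8$ along each normal. By (6), this fails with probability at most $2S^2e^{-c\Lambda}$.

*Encoding under (b).* There are binary codes with $S$ words and length $q_0=O(\log S)$ that correct a constant fraction $c_2$ of errors, with encoding and decoding circuits of size polynomial in $\log S$ (Spielman, 1996). By hypothesis $q\ge q_0$. Hold each code bit on $\lfloor q/q_0\rfloor$ state units, and read it as the sign of their noisy average. The probability that more than $c_2q_0$ of these averages have error at least $\frac12$ is at most
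$$4^{q_0}\exp\big(-c_2q/(16\sigma^2)\big)\le S^Ce^{-c\Lambda},$$
because $q/\sigma^2\ge H\ge\Lambda$.

Now $s\le\log^{O(1)}(w\Lambda)$. Since $\sigma^2\Lambda\le q$, we also have $k\le q\log^{O(1)}(w\Lambda)$. This gives the second inequality in (3).

*Conclusion.* Consider the following events during the last $T'$ steps.

- Some reading error exceeds $\zeta$, or the noise in (4) would turn some data unit $j'\ne j$ negative. By the choice of $r$, this has probability at most $0.01$.
- The state noise violates the decoding condition. This has probability at most $2T'S^Ce^{-c\Lambda}\le0.01$ for small $c_0$.
- The program errs on the ideal coins. This has probability at most $0.01$.

Outside the first two events, induction over layers and steps shows that the network executes the program on the ideal coins. So $y_T$ is correct with probability at least $0.97$. ∎

### A.2 The Martingale Inequality

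For a probability measure $\mu$ on $I$, let $v_\mu(y)=\int(y-x)_+\,d\mu(x)$. Along a martingale these functions increase, and if $\mu$ has few atoms then $v_\mu$ has few linear pieces. The next lemma bounds the length of an almost increasing chain of such functions. Put $K=(218S)^S$.

**Lemma A.3.** *Let $\eta>0$. Let $\mu_1,\dots,\mu_N$ be probability measures on $I$, each supported on at most $S$ points that are at least $\eta/4$ apart. Suppose that for all $n<n'$, the means of $\mu_n$ and $\mu_{n'}$ differ by at most $\eta$, and*
$$v_{\mu_n}\le v_{\mu_{n'}}+\eta,\qquad\|v_{\mu_n}-v_{\mu_{n'}}\|_\infty\ge2K\eta.$$
*Then $N\le(1+1/\eta)\,(CS\log(2+1/\eta))^{3S}$.*

*Proof.* We sort the measures into types, and show that each type occurs at most $1+1/\eta$ times.

**Types.** Let $\mu$ have atoms $x_1<\dots<x_s$, and put $x_0=x_1-1$ and $x_{s+1}=x_s+1$. For $0\le i\le s$, let $J_i=[x_i,x_{i+1}]$, with length $g_i$, and let
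$$\ell_i(y)=\sum_{1\le j\le i}\mu(\{x_j\})(y-x_j).$$
Then $v_\mu=\max_i\ell_i$, and $v_\mu=\ell_i$ on $J_i$.

Rank the indices by placing $0$ and $s$ first, followed by the others in order of decreasing $g_i$. For $0<i<s$, let $l<i<r$ be the nearest indices on either side that are ranked before $i$. The interval $Q_i=[x_{l+1},x_r]$ contains $J_i$ and has length at most $Sg_i$. It is adjacent to $J_l$ and $J_r$, and both of these have length at least $g_i$. Moreover,
$$\ell_r(y)-\ell_l(y)=P_i\,(y-b_i),\tag{7}$$
where $P_i=\mu(Q_i)$ and $b_i\in Q_i$ is the barycentre of $\mu$ on $Q_i$.

Let $\hat g_i$ be the largest power of two not exceeding $g_i$. Choose an integer $n_i$ such that $y_i:=b_i+n_i\hat g_i/4$ is within $g_i/8$ of the midpoint of $J_i$. We can take $|n_i|\le8S+1$.

The *type* of $\mu$ consists of $s$, the ranking, and all the pairs $(\hat g_i,n_i)$. There are at most $(CS\log(2+1/\eta))^{3S}$ types. Finally, define the potentials
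$$\Psi_i=\ell_i(y_i)-\ell_l(y_i)\in[0,1].$$

**Two measures of one type.** Let $\mu$ precede $\mu'$ in the sequence and have the same type. Use primes for the quantities attached to $\mu'$. Put
$$\delta_i=\ell_i'-\ell_i,\qquad E_i=\sup_{J_i\cup J_i'}|\delta_i|.$$
Then $\delta_0=0$ and $\delta_s$ is the constant difference of the means, so $E_0=0$ and $E_s\le\eta$. Also $v_{\mu'}-v_\mu\le\delta_i$ on $J_i'$, and $v_\mu-v_{\mu'}\le-\delta_i$ on $J_i$. The same holds on the outer rays for $i=0,s$. Hence
$$\|v_{\mu'}-v_\mu\|_\infty\le\max_iE_i.\tag{8}$$
We claim that, for $0<i<s$,
$$E_i\le15(\Psi_i'-\Psi_i)+99S(E_l+E_r)+20\eta.\tag{9}$$

An affine function bounded by $E$ on an interval of length $g$ is bounded by $(1+2d/g)E$ within distance $d$ of that interval. Therefore
$$|\delta_l|+|\delta_r|\le X:=3S(E_l+E_r)\quad\text{on }Q_i\cup Q_i'.$$
Let $\tau=b_i'-b_i$, so that $y_i'=y_i+\tau$. Evaluating $\delta_r-\delta_l$ at $b_i$ and at $b_i'$, and using (7), gives
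$$\max\{P_i,P_i'\}\,|\tau|\le X.\tag{10}$$
The slopes of $\ell_i-\ell_l$ and $\ell_i'-\ell_l'$ lie in $[0,P_i]$ and $[0,P_i']$ respectively. It follows that
$$\big|\Psi_i'-\Psi_i-\delta_i(y_i')\big|\le|\delta_l(y_i')|+P_i|\tau|\le2X.\tag{11}$$

On $J_i'$ we have $\ell_i'=v_{\mu'}\ge v_\mu-\eta\ge\ell_i-\eta$. So $\delta_i+\eta$ is affine and non-negative there. Since $y_i'$ is within $g_i'/8$ of the midpoint, this function is at most three times its value at $y_i'$ throughout $J_i'$. Thus
$$|\delta_i|\le X':=3\delta_i(y_i')+4\eta\quad\text{on }J_i'.$$
The interval $J_i+\tau$ contains $y_i'$ and has length at most $2g_i'$, so $|\delta_i|\le5X'$ on it. By (10), for every $y$,
$$|\delta_i(y+\tau)-\delta_i(y)|\le\max\{P_i,P_i'\}|\tau|+|\delta_l(b_i')-\delta_l(b_i)|\le3X.$$
Hence $E_i\le5X'+3X$. Together with (11), this proves (9).

**Summing.** Suppose that a type occurs $n+1$ times. Let $\bar E_i$ be the sum of $E_i$ over its $n$ consecutive pairs. The potentials telescope, so (9) gives
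$$\bar E_i\le20(1+n\eta)+99S(\bar E_l+\bar E_r).$$
Starting from $\bar E_0,\bar E_s\le n\eta$ and following the ranking, we obtain $\bar E_i\le(218S)^{S-1}(1+n\eta)$ for every $i$. By (8) and the separation hypothesis,
$$2Kn\eta\le\sum_i\bar E_i\le K(1+n\eta).$$
So $n\le1/\eta$. ∎

*Proof of Theorem 4.3.* Times with $d_t\le1/T$ contribute at most $1$ in total. The others fall into at most $\log_2(2T)$ classes $\mathcal T=\{t:\epsilon<d_t\le2\epsilon\}$, with $1/T\le\epsilon<1$. Fix one class, and put $\eta=8A\epsilon$ and $R=3K\eta$.

The functions $v_t(y)=\mathbb E(y-M_t)_+$ are non-decreasing in $t$, by Jensen's inequality. Divide $\mathcal T$ greedily into consecutive blocks. A block starting at $\tau$ contains those $t\ge\tau$ in $\mathcal T$ for which $\|v_t-v_\tau\|_\infty\le R$. By monotonicity, the functions at any two starting times are more than $R$ apart.

**The number of blocks.** At a starting time $\tau$, move $M_\tau$ to the nearest point of $Y_\tau$, and then round towards zero to a multiple of $\eta/4$. The expected displacement is at most $\eta/2$. The resulting law $\mu$ therefore satisfies $\|v_\mu-v_\tau\|_\infty\le\eta/2$, and its mean is within $\eta/2$ of $\mathbb EM_0$. These laws satisfy the hypotheses of Lemma A.3. So there are at most $(1+1/\eta)(CS\log2T)^{3S}$ blocks.

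**The size of a block.** Consider a block of $n$ times, with first time $\tau$ and last time $\tau'$. If $\psi$ has a derivative of bounded variation on $I$, then equality of the means gives
$$\mathbb E\psi(M_t)-\mathbb E\psi(M_\tau)=\int_I(v_t-v_\tau)\,d\psi'.\tag{12}$$
First apply this to $\rho(y)=\operatorname{dist}(y,Y_\tau)$, whose derivative has total variation at most $4S$. For every $t$ in the block, we get $\mathbb E\rho(M_t)\le\eta/4+4SR$.

Next take a convex $\psi$ with $\psi''=1/(\epsilon+\rho)$. Then $\int_I\psi''\le2S\log2T$. Write $D_t=M_{t+1}-M_t$. Since $\rho$ is $1$-Lipschitz, Taylor's theorem and the Cauchy–Schwarz inequality give, for $t$ in the block,
$$\mathbb E\psi(M_{t+1})-\mathbb E\psi(M_t)\ge\frac12\,\mathbb E\frac{D_t^2}{\epsilon+\rho(M_t)+|D_t|}\ge\frac{d_t^2}{2(\epsilon+\mathbb E\rho(M_t)+d_t)}\ge\frac{\epsilon^2}{10SR}.$$
At all other times, the increment of $\mathbb E\psi(M_t)$ is non-negative. Summing over $\tau\le t<\tau'$ and applying (12),
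$$(n-1)\,\frac{\epsilon^2}{10SR}\le2SR\log2T.$$
As $R=24KA\epsilon$, this gives $n\le CS^2K^2A^2\log2T$.

The contribution of $\mathcal T$ is at most $2\epsilon$ times the number of blocks times their largest size. Since $2\epsilon(1+1/\eta)\le3$, summing over the classes proves the theorem. ∎

### A.3 The Covering Bounds

Let $M_t$ be the conditional expectation of $y_T$ given the noise of steps $1,\dots,t$. Let $\Gamma_T$ be the supremum of $\sum_{t<T}\mathbb E|M_{t+1}-M_t|$ over all weights and inputs. Clearly $\Gamma_T\le T$.

**Lemma A.4.** *For all $\theta,\theta'$ and $U$,*
$$|f_\theta(U)-f_{\theta'}(U)|\le C\,\frac w\sigma\,\log(2wT)\,(1+\Gamma_T)\,\|\theta-\theta'\|_\infty.$$

*Proof.* The joint density of the $z_{t,\ell}$ is a product of Gaussian densities. Each mean $a_{t,\ell}$ is a function of $\theta$ and the preceding noisy layer. Let a dot denote the derivative in a direction $\dot\theta$ with $\|\dot\theta\|_\infty\le1$, holding all the $z_{t,\ell}$ fixed. The means are bounded and their derivatives grow at most linearly in $z$, so we may differentiate under the integral:
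$$\dot f_\theta(U)=\mathbb E\,\dot y_T+\sum_{t=1}^T\mathbb E[y_Ts_t],\qquad s_t=\frac1\sigma\sum_{\ell<L}\langle g_{t,\ell},\dot a_{t,\ell}\rangle.$$
The first term is at most $Cw$ in absolute value.

The score $s_t$ is determined by steps $1,\dots,t$, and has conditional mean zero given steps $1,\dots,t-1$. Hence
$$\mathbb E[y_Ts_t]=\mathbb E[(M_t-M_{t-1})s_t].$$
Let $G$ be the largest absolute value among the at most $2w$ standard Gaussians of steps $t-1$ and $t$. Expanding $s_t$ gives at most one term for each weight, so $|s_t|\le(w/\sigma)(1+G^2)$. With $\lambda=2\log(8wT)$, the Gaussian tail bound gives $\mathbb E(G^2-\lambda)_+\le1/T$. Therefore
$$|\mathbb E[y_Ts_t]|\le\frac w\sigma\Big((1+\lambda)\,\mathbb E|M_t-M_{t-1}|+\frac1T\Big).$$
Sum over $t$ and integrate along the segment from $\theta$ to $\theta'$. ∎

*Proof of Theorem 4.1.* Either the state or some hidden layer has at most $q_*$ units. Indeed, $w\ge q^2$ if $L=1$, and $w\ge qp_1$ otherwise.

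Consider two runs with the same inputs and different initial states. By (2), at each step they can be coupled at this narrow layer with probability at least $\frac12e^{-q_*/(4\sigma^2)}$, and they agree from then on. So running the network on only the last
$$T'=\min\big\{T,\ \lceil2e^{q_*/(4\sigma^2)}\log(3/\epsilon)\rceil\big\}\tag{13}$$
symbols changes its prediction by at most $\epsilon/3$.

By Lemma A.1, at a further cost of $\epsilon/3$ we may assume that every row has norm at most $R=3wT'/(\sigma^2\epsilon)$. By Lemma A.4 and $\Gamma_{T'}\le T'$, a grid in $[-R,R]^w$ with at most $(2wT'/(\sigma\epsilon))^{Cw}$ points covers the resulting predictors to within $\epsilon/3$. Substituting (13), and using $\log(1/\sigma)\le q_*/\sigma^2$, gives the result. ∎

*Proof of Theorem 4.2.* We first bound $\Gamma_T$. Fix the weights, the inputs and a time $t<T$. By the Markov property, $M_t=V(x_t)$ for a function $V:I^q\to I$. Let $d(x)$ be the expectation of $|M_{t+1}-V(x)|$ when the network continues from $x_t=x$. The law of $M_{t+1}$ depends on $x$ only through the noisy state, so $V$ and $d$ are continuous.

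Cover $I^q$ by $S=n^q$ closed cubes of side $1/n$. If $x$ and $x'$ lie in the same cube, then by (2) the two laws of $M_{t+1}$ can be coupled to agree with probability at least $\omega=\frac12e^{-q/(4\sigma^2n^2)}$. The triangle inequality on this event gives
$$\omega\,|V(x)-V(x')|\le d(x)+d(x').$$
In each cube choose a point $x'$ that minimises $d$, and let $Y_t$ be the set of the values $V(x')$. Then $\operatorname{dist}(V(x),Y_t)\le2d(x)/\omega$ for every $x$. Theorem 4.3 therefore applies with $A=2/\omega$, and yields
$$\log(1+\Gamma_T)\le C\Big(\frac q{\sigma^2n^2}+S\log(CS\log2T)\Big).\tag{14}$$

Now put
$$\chi=q/\sigma^2,\qquad\lambda=\log(e\chi),\qquad H'=\chi^{q/(q+2)}\lambda^{2/(q+2)},$$
and note that $1\le\lambda\le H'\le\chi$. Choose $n=\lfloor(\chi/\lambda)^{1/(q+2)}\rfloor\ge1$. Then
$$\chi/n^2\le4H',\qquad S\lambda\le H',\qquad S\le\chi.$$

Truncate the inputs to the length $T'$ in (13), at a cost of $\epsilon/3$. Since $\log2T'\le C(\chi+\log(1/\epsilon))$,
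$$S\log(CS\log2T')\le CS\lambda+S\log\Big(1+\frac{\log(1/\epsilon)}\chi\Big)\le CH'+\log\frac1\epsilon.$$
By (14) and Lemma A.4, the truncated predictor is Lipschitz in $\theta$ with constant at most $(we^{H'}/\epsilon)^C$. A grid in $[-B,B]^w$ then gives
$$\log\mathcal N(\mathcal F_B,\epsilon)\le Cw\big(H'+\log(wB/\epsilon)\big).$$
Finally, $H'=H(\lambda/q)^{2/(q+2)}$ and $\lambda/q\le2\log(e/\sigma)$. ∎

### A.4 The Sample Complexity Bounds

*Proof of Corollaries 5.1 and 5.2.* We use two standard reductions.

First, suppose that $\log\mathcal N(\cdot,\epsilon)\le C(D+w\log(1/\epsilon))$ for all $\epsilon\le\frac12$, with $D\ge w$. Dudley's entropy integral bounds the Rademacher complexity on $m$ examples by $C\sqrt{D/m}$. The ramp loss is bounded and Lipschitz, so approximate empirical risk minimisation needs $O((D+\log(1/\delta))/\epsilon^2)$ examples.

Second, suppose that $D$ sequences are shattered with margin $\frac14\ge\gamma$. For distributions supported on them, the class attains a ramp risk equal to the Bayes classification error. The ramp risk of any predictor is at least its classification error. A learner for the class therefore gives an agnostic learner for all labellings of $D$ points. This needs $\Omega((D+\log(1/\delta))/\epsilon^2)$ examples (Anthony & Bartlett, 1999, Theorem 5.2).

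For Corollary 5.1, the lower bound comes from Theorem 3.1(a). Under either of the two conditions, the minimum in Theorem 4.1 is $O(\Lambda)$, and $\log w=O_a(\Lambda)$. This gives the matching upper bound. If neither condition holds, then $\Lambda=H$ and $\log B=O_a(\Lambda)$, and we apply Theorem 4.2.

For Corollary 5.2, the upper bound is Theorem 4.1 with $q_*\le\sqrt w$. For the lower bound, take $q=\lfloor\sqrt w/\log^{C'}(w/\sigma)\rfloor$ for a large constant $C'$, and take $T\ge1/\sigma$ so large that $\Lambda=H$. If the constant in the corollary is large enough, then $q\ge\log(1/\sigma)$ and the hypotheses of Theorem 3.1(b) hold. The number of shattered sequences is then at least
$$cwH\ge ce^{-4}\,wq/\sigma^2,$$
as required. ∎
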